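\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{How far outlying statistics can be discounted in median bounds on the false discovery proportion of equivalence tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When $m$ equivalence tests are performed, the number of test statistics outside the equivalence interval is a $50\%$-confidence bound for the number of false discoveries, provided the null statistics are jointly symmetric about their means. Hemerik (2025) proved this, showed that distant statistics need not be counted if the null statistics are independent and unimodal, and suggested that independence could be substantially relaxed. We determine how far distant statistics can be discounted when the tests have a common margin and the null statistics are multivariate normal with an arbitrary unknown covariance matrix. Fix the rejection threshold and ignore all statistics beyond $K$ times the margin. Then the worst-case coverage tends to $1/2$ if and only if $K/\log m\to\infty$, and to $0$ if and only if $K/\log m\to0$. The same holds if distant statistics receive weights that decay like $|x|^{-p}$ with $p>1$. For $0<p\le1$ the coverage is at least $1/2-3/(K-1)$ for every $m$, and for large $m$ a loss of order $1/K$ does occur. For the associated step-down procedure, ignoring distant statistics costs only $O(1/K)$ for every $m$, if null and non-null statistics are independent and there are no ties. Finally, we prove Hemerik's conjecture that his randomized local tests are admissible under symmetry alone, up to null sets and for thresholds below the margins.
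\\
\\
\emph{keywords:} Admissibility, discarding, equivalence testing, false discovery proportion, Gaussian dependence.
\end{abstract}

\section{Introduction}
In a multiple equivalence study, one tries to show that many parameters lie in a given interval, say $(-1,1)$ \citep{berger1996}. Even if most of them do, a few may lie far outside it. A modified crop, for instance, may resemble its conventional counterpart in nearly all analytes and differ greatly in those that the modification was meant to change. The test statistics for such parameters seem to have had no chance of producing a false discovery. It is therefore tempting to leave them out when the false discovery proportion (FDP) is estimated.

If the variances are unknown, this reasoning is unsafe. A distant statistic may have a large variance, so that it could have landed inside the interval, together with many statistics that are correlated with it. This paper quantifies that risk. We start with the relevant literature and then describe our results.

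\subsection{Existing approaches}
\citet{hemerik2025} estimates the number of false discoveries by counting the statistics that lie outside the equivalence interval. The argument is a reflection, related to those of \citet{barber2015} and \citet{hemerik2024}. If the null statistics are jointly symmetric about their means, the estimate is at least the true number with probability at least $1/2$, however the statistics depend on each other. A step-down procedure based on these estimates controls the median of the FDP (mFDP) if in addition the null statistics are independent of the other statistics.

That paper leaves two questions about how far the equivalence estimator can be improved. Its Appendix E conjectures that the underlying local tests, with randomized tie-breaking, are admissible. Its Appendix F proves that counting the statistics in a short window is enough if the null statistics are independent, symmetric and unimodal, and proposes weakening the independence assumption as a topic for further work.

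Leaving out distant statistics is similar to discarding large $p$-values \citep{zhao2019,tian2019,ellis2020}. The general guarantees for discarding assume independence. \citet{ellis2020} also treat some positively correlated models and give a counterexample with negative correlation.

Several recent papers study worst cases over Gaussian dependence. \citet{dobriban2026} and \citet{lei2026} do so for the Benjamini--Hochberg procedure. Closest to our subject, \citet{zhang2026} shows that one-sided mirror and knockoff+ thresholds can have a false discovery rate near one in Gaussian factor models. There the whole opposite tail is counted, so the estimate at any fixed threshold remains a valid $50\%$-confidence bound. The failures of estimators that we find occur at a fixed threshold and are caused by counting only part of the tail.

\subsection{Contributions}
We take a common equivalence margin, scaled to $1$, and give a statistic $x$ outside the equivalence interval the weight $\min\{1,(K/|x|)^p\}$, where $K\ge3$. The case $p=\infty$ is a window that ends at $K$. We study the probability that the weighted count is at least the number of false discoveries, in the worst case over all multivariate normal distributions of the null statistics. We call this the worst-case coverage.

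The main finding is a transition at $p=1$. For $p>1$, rejection threshold $0$ and sufficiently many hypotheses, the worst-case coverage lies between $\frac12m^{-C/K}$ and $\frac12m^{-c/K}$, where $C,c>0$ depend at most on $p$. At every fixed threshold, the coverage tends to $1/2$ exactly when $K$ grows faster than $\log m$. For $0<p\le1$ the loss of coverage is $O(1/K)$ uniformly in $m$, and this order is attained for large $m$.

In particular, independence cannot be replaced by normality for the window estimator of \citet{hemerik2025}: its worst-case coverage decreases polynomially in $m$. The examples behind this also exclude a broad class of methods that are not weighted counts.

The step-down procedure is less sensitive than the estimator. Under the independence between null and non-null statistics that is already assumed by \citet{hemerik2025}, it loses only $O(1/K)$, for every $p$ and $m$. We also prove the admissibility conjecture for thresholds below the margins.

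Our guarantees for $p>1$ follow from an inequality for arbitrary Gaussian vectors (Proposition \ref{prop:count}), which we have not seen elsewhere. Its proof represents the vector by quadratic functions on a square and uses a dyadic stopping argument in the tradition of \citet{john1961}.

\subsection{Setup of this paper}
Section \ref{sec:setting} defines the estimators. Section \ref{sec:est} treats estimation of the FDP, first for the original window, then for $p>1$ and then for $p\le1$. Section \ref{sec:control} treats mFDP control, and Section \ref{sec:disc} discusses limitations. The admissibility result is in Appendix \ref{app:adm} and all proofs are in Appendix \ref{app:proofs}.

\section{Hypotheses and normality assumption}\label{sec:setting}
Let $T_1,\dots,T_m$ be test statistics with means $\mu_1,\dots,\mu_m$. The null hypotheses are
$$H_j:|\mu_j|\ge1,\qquad 1\le j\le m,$$
and $\N$ is the index set of the true ones. For a threshold $t\in[0,1)$ we reject the hypotheses with indices in $\R(t)=\{j:|T_j|<1-t\}$. Write
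$$R(t)=|\R(t)|,\qquad V(t)=|\N\cap\R(t)|,\qquad FDP(t)=V(t)/(R(t)\vee1).$$
The two estimators of $V(t)$ in \citet{hemerik2025} are $R^-(t)\wedge R(t)$ and the \emph{window estimator} $W^\circ(t)\wedge R(t)$, where
$$R^-(t)=|\{j:|T_j|>1+t\}|,\qquad W^\circ(t)=|\{j:1+t<|T_j|\le3-t\}|.$$
To interpolate between them, take $K\ge3$ and $p\in(0,\infty]$ and define
$$W(t)=\sum_{j:\,|T_j|>1+t}w(T_j),\qquad w(x)=\min\{1,(K/|x|)^p\}.$$
For $p=\infty$ this means $w(x)=\ind\{|x|\le K\}$. We have $W^\circ\le W\le R^-$. Since $V\le R$, the estimator $W\wedge R$ is at least $V$ if and only if $W$ is.

\begin{assumption}\label{ass:normal}
The vector $(T_j:j\in\N)$ is multivariate normal. Its covariance matrix is arbitrary and may be singular.
\end{assumption}

Nothing is assumed about the remaining statistics. The \emph{worst-case coverage} is
$$\beta_m=\beta_m(p,K,t)=\inf\pr\{V(t)\le W(t)\},$$
where the infimum is over all distributions of $(T_1,\dots,T_m)$ that satisfy Assumption \ref{ass:normal}. It is non-increasing in $m$, because adding a statistic that is constantly $1$ affects neither $V$ nor $W$.

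Some assumption beyond symmetry is needed for any discounting. If $(T_1,T_2)$ equals $(0,2K)$ or $(2K,0)$, each with probability $1/2$, then it is symmetric about $(K,K)$ and $V(t)=1>W(t)$ surely.

\begin{remark}\label{rem:examples}
The normal counterexamples in this paper are one-factor models in which all hypotheses are true. Replacing a statistic by its negative changes none of the counts, so all correlations can be taken non-negative. Adding independent normal noise with a small common variance makes the covariance matrix nonsingular. This lowers the error probabilities by arbitrarily little, since the events that we exhibit are almost surely preserved by sufficiently small perturbations.
\end{remark}

\section{FDP estimation}\label{sec:est}

\subsection{The window estimator under dependence}
Three dependent normal statistics are enough to invalidate the window estimator.

\begin{example}
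Let $t=0$ and let $Z$ be standard normal. Put $T_1=1+Z/2$ and $T_2=T_3=3-3Z$, so that all hypotheses are true. If $-4<Z<0$, then $V=1$ and $W^\circ=0$. If $2/3<Z<4/3$, then $V=2$ and $W^\circ=1$. Hence $\pr(V>W^\circ)>0.66$.
\end{example}

For strict thresholds the failure can be nearly certain, even when the variances are nearly equal.

\begin{theorem}\label{thm:window}
For every $\eta\in(0,1)$ there is a $t_0<1$ with the following property. For each $t\in[t_0,1)$ there are an $m$ and a normal vector $(T_1,\dots,T_m)$ such that all hypotheses are true, the standard deviations differ by a factor of at most $1+\eta$, and
$$\pr\{V(t)\ge1\text{ and }W^\circ(t)=0\}\ge1-\eta.$$
\end{theorem}

Multiplying $W^\circ$ by a constant does not help here, since $W^\circ(t)=0$. The construction uses many lines that meet the heights $\pm2$ in few points and the height $0$ in many points. This is the simplest instance of the sum-set constructions known from the Kakeya problem \citep[see][]{katz1999}.

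\subsection{Fast discounting: $p>1$}
We next ask how much the window must be lengthened to repair the estimator.

\begin{theorem}\label{thm:fast}
Let $1<p\le\infty$, $K\ge3$ and $t\in[0,1)$.
\begin{enumerate}
\item[(a)] For every $m$, we have $\beta_m\ge\frac12(2m+1)^{-1056/(K-1)}$.
\item[(b)] There are $c>0$ and $m_0$, depending only on $p$, such that for $m\ge m_0$,
$$\beta_m\le\tfrac12\,m^{-c(1-t)/K}+m^{-c(1-t)}.$$
If $t=0$, the last term can be omitted.
\end{enumerate}
\end{theorem}

The two parts together immediately give the critical length of the window.

\begin{corollary}
Fix $1<p\le\infty$ and $t\in[0,1)$, let $K=K_m\ge3$ and let $m\to\infty$. Then $\beta_m\to1/2$ if and only if $K_m/\log m\to\infty$, and $\beta_m\to0$ if and only if $K_m/\log m\to0$.
\end{corollary}

The idea of part (b) is to iterate the example above. A cluster of identical statistics that depends steeply on $Z$ is visible in $[-K,K]$ only for a short range of $Z$. On a fraction of order $1/K$ of that range the whole cluster is falsely rejected. In the rest of the range we place larger and steeper clusters, which outnumber the earlier ones when they are rejected. Every generation removes a fraction of order $1/K$ of the remaining coverage, and $m$ hypotheses allow a number of generations of order $\log m$.

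Part (a) says that no covariance matrix, of whatever rank, does more damage than this, apart from the constant in the exponent. It rests on the following inequalities.

\begin{proposition}\label{prop:count}
Let $L>0$ and let $(X_1,\dots,X_n)$ be multivariate normal with $|\E X_j|>L/2$ for all $j$. Put
$$U=|\{j:|X_j|\le2\}|,\qquad S=|\{j:2<|X_j|\le L\}|.$$
\begin{enumerate}
\item[(a)] $\pr(U\ge1,\ S=0)\le528/L$.
\item[(b)] If $L\ge1056$, then $\pr(U\le S)\ge(n+1)^{-1056/L}$.
\end{enumerate}
\end{proposition}

The obstruction in Theorem \ref{thm:fast}(b) is not specific to the estimator $W$. Purely null data can show an arbitrarily strong concentration inside the equivalence interval.

\begin{theorem}\label{thm:any}
Let $1<p\le\infty$ and let $\lambda\ge1$ be an integer. There are $c>0$ and $m_0$, depending only on $p$ and $\lambda$, such that the following holds for all $K\ge3$, $t\in[0,1)$ and $m\ge m_0$. For some normal vector $(T_1,\dots,T_m)$ under which all hypotheses are true, the event
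\begin{equation}\label{eq:peak}
R(t)>\lambda\Big\{1+\sum_{j\notin\R(t)}w(T_j)\Big\}
\end{equation}
has probability at least $1-m^{-c(1-t)/K}$.
\end{theorem}

For instance, take $p=\infty$ and $K=\lambda=100$. Then \eqref{eq:peak} implies that more than $99\%$ of the statistics in $[-100,100]$ lie in the rejection region. Consider any method that, whenever \eqref{eq:peak} holds, makes a rejection or reports a bound for $V(t)$ below $R(t)$. Its worst-case probability of having an FDP of $1$, respectively an incorrect bound, tends to one as $m\to\infty$.

\subsection{Slow discounting: $p\le1$}
The dependence on $m$ disappears when the weights decay no faster than $1/|x|$.

\begin{theorem}\label{thm:slow}
Let $0<p\le1$, $K\ge3$ and $t\in[0,1)$. Then for every $m$,
$$\beta_m\ge\frac12-\frac3{K-1}.$$
Conversely,
$$\lim_{m\to\infty}\beta_m\le\frac12-\frac{0.4\,(1-t)}{4^{1/p}K}.$$
\end{theorem}

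To see why $p=1$ is critical, note that a statistic with a large standard deviation $\sigma$ is rejected with probability at most of order $1/\sigma$. When it has a real chance of being rejected, its absolute value is typically of order $\sigma$. Thus $1/|T_j|$ serves as an estimate of the rejection probability. Confidence intervals based on a single observation use $|T_j|$ as a scale estimate in a similar way \citep{wall2001}.

The converse shows that no member of the family is exactly median unbiased for all $m$, even under normality. By conditioning, the lower bounds in Theorems \ref{thm:fast} and \ref{thm:slow} remain valid for mixtures of normal distributions with a common mean vector, such as multivariate $t$-distributions with finite mean.

\section{mFDP control}\label{sec:control}
Fix $\gamma\in[0,1)$ and define
$$s=\sup\Big\{t\in[0,1):\frac{W(t)\wedge R(t)}{R(t)\vee1}>\gamma\Big\},$$
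with $\sup\emptyset=0$. The step-down procedure rejects the hypotheses with $|T_j|<1-s$. With $R^-$ in place of $W$, this is the procedure of \citet[Section 5.1]{hemerik2025}. Since $W\le R^-$, the discounted version rejects at least as much.

The difference can be large. In the absence of ties, a single statistic with $|T_j|\ge2$ stops the original procedure from rejecting anything, because the estimated FDP is then $1$ wherever $R(t)=1$. For $p=\infty$, statistics beyond $K$ no longer have this effect, although those with $2\le|T_j|\le K$ still do.

Using $W^\circ$ instead is not an option under dependence. As $W^\circ(t)$ is non-increasing in $t$, Theorem \ref{thm:window} gives normal models in which that procedure has an FDP of $1$ with probability arbitrarily close to one. For $W$, on the other hand, the window need not grow with $m$.

\begin{theorem}\label{thm:control}
Let $0<p\le\infty$ and $K\ge3$. Suppose that Assumption \ref{ass:normal} holds, that $(T_j:j\in\N)$ is independent of $(T_j:j\notin\N)$, and that $|T_1|,\dots,|T_m|$ are almost surely distinct. Then
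$$\pr\{FDP(t)\le\gamma\text{ for all }t\in[s,1)\}\ge\frac12-\frac{C}{K-1},$$
where $C=6$ if $p\le1$ and $C=264$ otherwise. For $p=\infty$ the order $1/K$ is optimal: there is such a distribution with $m=2$ and $\pr\{FDP(s)=1\}\ge1/2+0.1/K$.
\end{theorem}

\section{Discussion}\label{sec:disc}
The weight that a distant statistic must receive depends strongly on what is known about the null statistics. Under symmetry alone, discounting can reduce the coverage to zero with two hypotheses. Under independence and unimodality, \citet{hemerik2025} shows that distant statistics need no weight. Arbitrary normal dependence lies in between: coverage close to $1/2$ is obtained with weights of order $1/|x|$, or with a window whose length is a large multiple of $\log m$, but not with a fixed $K$ and a faster power decay.

These are worst-case statements. The constants $1056$ and $264$ have not been optimized and are too large for choosing a window in practice. Only the bounds for $p\le1$ are informative for moderate $K$. The examples for Theorems \ref{thm:fast}(b) and \ref{thm:any} use very unequal variances, whereas Theorem \ref{thm:window} has nearly equal variances but needs a strict threshold. We have not determined the worst-case coverage when the variances are known to be equal. Nor have we classified the weights that decay faster than $1/|x|$ but slower than every $|x|^{-p}$ with $p>1$.

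\appendix

\section{Admissibility under symmetry alone}\label{app:adm}
In this section only, the margins $\delta_j>0$ may differ and $H_j$ is the hypothesis $|\mu_j|\ge\delta_j$. For a nonempty $I\subseteq\{1,\dots,m\}$ and $x\in\mathbb R^m$, let
$$R_I(x)=|\{j\in I:|x_j|<\delta_j-t\}|,\qquad R_I^-(x)=|\{j\in I:|x_j|>\delta_j+t\}|.$$
The randomized local test of \citet[Appendix E]{hemerik2025} rejects $H_I=\bigcap_{j\in I}H_j$ with probability $\psi_I(T)$. Here $\psi_I$ equals $1$, $1/2$ or $0$ according as $R_I$ is larger than, equal to or smaller than $R_I^-$. The next result confirms that it cannot be improved.

\begin{theorem}\label{thm:adm}
Let $0\le t<\min_{j\in I}\delta_j$ and let $\psi:\mathbb R^m\to[0,1]$ be measurable with $\psi\ge\psi_I$. Suppose that $\E\psi(T)\le1/2$ whenever $T$ has an everywhere positive density, is symmetric about its mean and satisfies $H_I$. Then $\psi=\psi_I$ almost everywhere.
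\end{theorem}

The condition on $t$ cannot be dropped. If $I=\{j\}$ and $t\ge\delta_j$, the constant $1/2$ improves on $\psi_I$.

\section{Proofs of results}\label{app:proofs}
Throughout, $Z$ is a standard normal variable.

\subsection{Preliminaries}\label{app:prelim}
\emph{Reflection.} Let $T_j'=2\mu_j-T_j$ for $j\in\N$ and $T'_j=T_j$ otherwise. A prime indicates that a quantity is computed from $T'$. Call $j\in\N$ \emph{near} if $|\mu_j|\le(K-1)/2$ and \emph{far} otherwise. Subscripts $\mathrm n$ and $\mathrm f$ denote the contributions of these two groups to $V$ and $W$. If $j$ is near and $|T_j|<1-t$, then $1+t<|T_j'|<K$. The same holds with $T$ and $T'$ exchanged. Hence for all $t\in[0,1)$,
\begin{equation}\label{eq:near}
V_{\mathrm n}(t)\le W'_{\mathrm n}(t),\qquad V'_{\mathrm n}(t)\le W_{\mathrm n}(t).
\end{equation}
Suppose that $V_{\mathrm f}+V'_{\mathrm f}\le W_{\mathrm f}+W'_{\mathrm f}$. Adding \eqref{eq:near} shows that $V\le W_{\mathrm n}+W_{\mathrm f}$ or $V'\le W'_{\mathrm n}+W'_{\mathrm f}$. These two events involve only null statistics, so they have equal probability. Therefore
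\begin{equation}\label{eq:reduce}
\pr(V\le W)\ge\tfrac12\,\pr(V_{\mathrm f}+V'_{\mathrm f}\le W_{\mathrm f}+W'_{\mathrm f}).
\end{equation}
The \emph{doubled vector} consists of $T_j$ and $T'_j$ for all far $j$. It is multivariate normal, has at most $2m$ coordinates, and all its means exceed $(K-1)/2$ in absolute value.

\medskip\noindent
\emph{Representation on a sphere.} Let $G$ be an $n\times3$ matrix with independent $N(0,\Sigma)$ columns, and denote its rows by $g_j$. For every unit vector $u\in\mathbb R^3$ we have $\mu+Gu\sim N(\mu,\Sigma)$. This remains true if $u$ is random and independent of $G$, whatever its distribution.

If $u$ is uniform on the unit sphere, then by Archimedes' theorem $b+g\cdot u$ is uniform on $[b-\|g\|,b+\|g\|]$, for fixed $b\in\mathbb R$ and $g\in\mathbb R^3$. With $M=|b|+\|g\|$ it follows that for $\eta>0$,
\begin{equation}\label{eq:arch}
\pr(|b+g\cdot u|\le\eta)\le\frac{2\eta}{M+\eta}.
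\end{equation}
Indeed, we may assume that $b\ge0$ and $M>\eta$. Among uniform distributions with right endpoint $M$, the probability of $[-\eta,\eta]$ is largest when the left endpoint is $-\eta$.

\begin{lemma}\label{lem:sublevel}
Let $q(y)=\alpha\|y\|^2+v\cdot y+d$ be a nonzero function on $\mathbb R^2$, let $Q$ be a square with sides parallel to the axes, and let $\eta>0$. Then the fraction of the area of $Q$ on which $|q|\le\eta$ is at most $22\eta/\sup_Q|q|$.
\end{lemma}

\begin{proof}
The class of such functions is preserved by translations and dilations, so take $Q=[-1/2,1/2]^2$. Consider the inverse stereographic projection
\begin{equation}\label{eq:stereo}
u(y)=(2y_1,\,2y_2,\,1-\|y\|^2)/(1+\|y\|^2).
\end{equation}
We have $q(y)=(1+\|y\|^2)\{b+g\cdot u(y)\}$ with $b=(d+\alpha)/2$ and $g=(v_1,v_2,d-\alpha)/2$. Thus $\sup_Q|q|\le3M/2$, where $M=|b|+\|g\|$, and $|q(y)|\le\eta$ implies $|b+g\cdot u(y)|\le\eta$. The uniform distribution on the sphere corresponds to the density $\pi^{-1}(1+\|y\|^2)^{-2}$ on the plane, which is at least $4/(9\pi)$ on $Q$. By \eqref{eq:arch}, the fraction is at most
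$$\frac{9\pi}4\cdot\frac{2\eta}M\le\frac{27\pi}4\cdot\frac{\eta}{\sup_Q|q|},$$
and $27\pi/4<22$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}
\begin{proof}
Put $\epsilon=528/L$. We may assume that $L>528$. We first put the coordinates that matter in a random order, such that each position is unlikely to hold a coordinate in $[-2,2]$. Both claims are then deduced from this.

\medskip\noindent\emph{Step 1: the ordering.}
Let $x$ be uniform on $Q_0=[-1,1]^2$ and independent of $G$. Represent $X$ as $\mu+Gu(x)$, with $\mu=\E X$ and $u$ as in \eqref{eq:stereo}. The functions
$$q_j(y)=(1+\|y\|^2)\{\mu_j+g_j\cdot u(y)\}$$
have the form required in Lemma \ref{lem:sublevel}, and $|X_j|\le|q_j(x)|\le3|X_j|$. Since $q_j(1,0)+q_j(-1,0)=4\mu_j$, we have $\sup_{Q_0}|q_j|>L$.

For $k\ge1$, divide $Q_{k-1}$ into four equal squares and let $Q_k$ be the one containing $x$, which is almost surely unique. Let $\mathcal F_k$ be generated by $G$ and $Q_k$. Given $\mathcal F_k$, the point $x$ is uniform on $Q_k$. Define the stopping times
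$$\kappa_j=\inf\{k:\ \textstyle\sup_{Q_k}|q_j|\le L\}\ge1.$$
If $\kappa_j<\infty$, then $|X_j|\le L$. If $|X_j|\le2$, then $|q_j(x)|\le6<L$, so $\kappa_j<\infty$ by continuity. Hence $N=|\{j:\kappa_j<\infty\}|$ satisfies $U\le N\le U+S$.

On $\{\kappa_j=k\}$ we have $\sup_{Q_{k-1}}|q_j|>L$. The square $Q_k$ is a quarter of $Q_{k-1}$, so Lemma \ref{lem:sublevel}, applied to $Q_{k-1}$ with $\eta=6$, gives
$$\pr(|X_j|\le2\mid\mathcal F_k)\le4\cdot22\cdot6/L=\epsilon\qquad\text{on }\{\kappa_j=k\}.$$
List the indices with finite $\kappa_j$ as $j_1,\dots,j_N$, in increasing order of $\kappa_j$ and with ties broken by index. The event $\{N\ge i,\ j_i=j,\ \kappa_j=k\}$ belongs to $\mathcal F_k$. Summing over $j$ and $k$, we obtain
\begin{equation}\label{eq:rank}
\pr(N\ge i,\ |X_{j_i}|\le2)\le\epsilon\,\pr(N\ge i),\qquad1\le i\le n.
\end{equation}

\noindent\emph{Step 2: part (a).}
If $U\ge1$ and $S=0$, then $N\ge1$ and $|X_{j_1}|\le2$. Now use \eqref{eq:rank} with $i=1$.

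\medskip\noindent\emph{Step 3: part (b).}
Here $\epsilon\le1/2$. Define $\theta$ by $2^{-\theta}=1-\epsilon$. By convexity, $\theta\le2\epsilon\le1$. Let $f(i)=(i+1)^\theta$ and
$$Y=\sum_{i=1}^N\{f(i)-f(i-1)\}\,\ind\{|X_{j_i}|\le2\}.$$
By \eqref{eq:rank}, $\E Y\le\epsilon\{\E f(N)-1\}$. Exactly $U$ of the indicators equal one and the increments of $f$ are non-increasing, so $Y\ge f(N)-f(N-U)$.

If $U>S$, then $N-U\le U-1$, that is, $N-U+1\le(N+1)/2$. In that case $Y\ge(1-2^{-\theta})f(N)=\epsilon f(N)$. As $Y\ge0$ always, we find
$$\E[f(N)\ind\{U>S\}]\le\E f(N)-1.$$
Consequently
$$1\le\E[f(N)\ind\{U\le S\}]\le(n+1)^{2\epsilon}\,\pr(U\le S),$$
which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:window}}
\begin{proof}
Take an integer $b\ge20/\eta$ and suppose that $a:=1-t\le2\eta/\{b(b+1)\}$. For every integer $k$ there are $x_k\in ba\mathbb Z$ and $y_k\in(b+1)a\mathbb Z$ with
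$$x_k+y_k=ka,\qquad4\le y_k-x_k\le4+4\eta.$$
To find them, start from $(-kba,\,k(b+1)a)$ and add an integer multiple of $b(b+1)a\cdot(-1,1)$. This preserves the sum and moves the difference in steps of at most $4\eta$.

Let $Y=bZ$. For each $k$ with $2\le|ka/2|\le b^2$, include the statistic
$$T_k=\frac{4}{y_k-x_k}\,(Y-ka/2).$$
The slopes lie in $[1/(1+\eta),1]$. So the standard deviations are as required and $|\mu_k|\ge1$.

If $2\le|Y|\le b^2$, then some $T_k$ satisfies $|T_k|\le a/2$, and $V(t)\ge1$. The complementary event has probability at most $3/b$.

If $T_k$ is counted in $W^\circ(t)$, then it is within $a$ of $-2$ or $2$, so $Y$ is within $2a$ of $x_k$ or $y_k$. The sum of a unimodal density over a grid with spacing $h$ is at most $1/h$ plus the maximum of the density. Hence for each of the grids $ba\mathbb Z$ and $(b+1)a\mathbb Z$, the probability that $Y$ is within $2a$ of it is at most $4a\{1/(ba)+1/b\}\le8/b$. The exceptional probabilities sum to at most $19/b<\eta$.
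\end{proof}

\subsection{A multiscale construction}
\begin{lemma}\label{lem:construct}
Let $1<p\le\infty$ and let $\lambda\ge1$ be an integer. There are $A,D\ge3$, depending only on $p$ and $\lambda$, with the following property. For all $K\ge3$, $a\in(0,1]$ and integers $n\ge1$, there are an open set $E\subset(0,\infty)$ and a list of at most $A^n$ nonconstant affine functions $\ell_j$, with repetitions allowed and $\ell_j(0)\ge1$, such that
\begin{enumerate}
\item[(i)] $\sum_jw(\ell_j(z))\le1/2$ for $z\le0$;
\item[(ii)] $|\{j:|\ell_j(z)|<a\}|\ge\lambda\big\{2^n+\sum_{j:\,|\ell_j(z)|\ge a}w(\ell_j(z))\big\}$ for $z\in E$;
\item[(iii)] $\pr(Z>0,\ Z\notin E)\le\frac12\exp\{-na/(2DK)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weights are non-increasing in $p$, so we may assume that $p\le2$. Let $\rho=6\lambda$. Choose $D\ge3$ and an integer $B\ge100$ such that
$$2D^{-p}\max\Big\{\sum_{i\ge0}(i+\tfrac12)^{-p},\ \frac1{p-1}\Big\}\le\frac1\rho,\qquad B^{p-1}\ge2\rho.$$

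\noindent\emph{Step 1: the functions.}
For $n\le k\le2n-1$, partition $[0,n+2)$ into half-open intervals of length $B^{-2k}$, called the \emph{cells of level $k$}. For a cell $I$ with midpoint $z_I$ and length $|I|$, put
$$\ell_I(z)=DK(z_I-z)/|I|,\qquad J_I=\{z:|\ell_I(z)|<a\}.$$
We call $J_I$ the \emph{core} of $I$. It has the same midpoint as $I$ and length $\epsilon|I|$, where $\epsilon=2a/(DK)\le2/9$.

Working through the levels in increasing order, call a cell $I$ of level $k$ \emph{active} if its distance to $0$ is at least $B^k|I|$ and its distance to the core of every active cell of level $l<k$ is at least $B^{k-l}|I|$. The list contains $\rho^k$ copies of $\ell_I$ for each active cell $I$ of level $k$, and $E$ is the union of the cores of the active cells. We have $\ell_I(0)\ge DK/2\ge1$. The length of the list is at most $(n+2)(\rho B^2)^{2n}\le A^n$, with $A=3\rho^2B^4$.

\medskip\noindent\emph{Step 2: properties (i) and (ii).}
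We have $w(\ell_I(z))\le(D|z-z_I|/|I|)^{-p}$. Fix $z$ and a level. Summing over the cells on either side of $z$ gives
\begin{equation}\label{eq:sums}
\sum_{I\not\ni z}w(\ell_I(z))\le\frac1\rho,\qquad
\sum_{I:\ \mathrm{dist}(z,I)\ge B^i|I|}w(\ell_I(z))\le\frac{B^{-i(p-1)}}\rho\le\frac{(2\rho)^{-i}}\rho.
\end{equation}
The second bound uses $\sum_{r\ge0}(h+r+1/2)^{-p}\le\int_h^\infty x^{-p}dx$ for $h>0$, which holds by convexity. For $z\le0$, the total weight is thus at most $\sum_{k\ge n}\rho^{k-1}(2\rho)^{-k}\le1/\rho$. This proves (i).

Now let $z\in J_I$, where $I$ is active of level $l$. The left side of (ii) is at least $\rho^l$. By \eqref{eq:sums}, the functions other than the copies of $\ell_I$ have total weight at most
$$\sum_{k<l}(1+1/\rho)\rho^k+\rho^{l-1}+\sum_{k>l}\rho^{k-1}(2\rho)^{-(k-l)}\le4\rho^{l-1}.$$
Since $2^n\le2\rho^{l-1}$, the right side of (ii) is at most $6\lambda\rho^{l-1}=\rho^l$.

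\medskip\noindent\emph{Step 3: property (iii).}
Let $\nu$ be the standard normal distribution. Its density varies by a factor of at most $\exp\{(n+2)B^{-2n}\}\le2$ on each cell. Hence
\begin{equation}\label{eq:core}
\tfrac\epsilon2\,\nu(I)\le\nu(J_I)\le\tfrac12\,\nu(I).
\end{equation}
For $n\le k\le 2n$, let $\Omega_k$ be $(0,\infty)$ minus the cores of the active cells of levels below $k$, and put $u_k=\nu(\Omega_k)$. Then $u_n=1/2$. The active cells of level $k$ are disjoint subsets of $\Omega_k$. Call their total measure $v_k$. By \eqref{eq:core}, $u_{k+1}\ge u_k/2$. For $n\le l\le k\le2n-1$ we therefore have
$$u_k\ge2^{-n},\qquad v_l\le u_l\le2^{k-l}u_k.$$
A point $z\in\Omega_k$ that is not in an active cell of level $k$ falls under one of three cases.
\begin{itemize}
\item $z\ge n+2$. These points have measure at most $e^{-(n+2)^2/2}\le2^{-n-3}\le u_k/8$.
\item $z<2B^{-k}$. These points have measure at most $B^{-n}\le u_k/8$.
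\item For some active cell $I'$ of level $l<k$, the point $z$ lies outside $J_{I'}$ but within distance $2B^{l-k}|I'|$ of it. For a given $I'$, such points form a subset of $I'$ of length $4B^{l-k}|I'|$, which has measure at most $8B^{l-k}\nu(I')$. The total measure is at most $8u_k\sum_{i\ge1}(2/B)^i\le u_k/4$.
\end{itemize}
It follows that $v_k\ge u_k/2$. By \eqref{eq:core}, $u_{k+1}\le(1-\epsilon/4)u_k$. So $u_{2n}\le\frac12e^{-n\epsilon/4}$, which is (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}
\begin{proof}
\emph{Part (a).} First let $K-1\ge1056$. Apply Proposition \ref{prop:count}(b) to the doubled vector, with $L=K-1$. We have $V_{\mathrm f}+V'_{\mathrm f}\le U$ and $W_{\mathrm f}+W'_{\mathrm f}\ge S$, so the claim follows from \eqref{eq:reduce}.

For smaller $K$ it is enough to show that $\beta_m\ge1/(m+1)$. If $\mu_j\ge1$, the map $x\mapsto2-x$ sends $(t-1,1-t)$ onto $(1+t,3-t)$ and does not increase the distance to $\mu_j$. The case $\mu_j\le-1$ is symmetric. So each null statistic is at least as likely to be counted in $W^\circ(t)$ as in $V(t)$. The integer $\Delta=W^\circ(t)-V(t)\le m$ therefore satisfies
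$$0\le\E\Delta\le m\,\pr(\Delta\ge0)-\pr(\Delta<0).$$
This gives $\pr(\Delta\ge0)\ge1/(m+1)$, and $W\ge W^\circ$.

\medskip\noindent
\emph{Part (b).} Apply Lemma \ref{lem:construct} with $\lambda=1$, $a=1-t$ and $n=\lfloor\log m/\log(2A)\rfloor$, where $m\ge m_0:=2A$. Take the statistics $\ell_j(Z)$. Below we add at most $2^n-1$ statistics with mean $1$. The total number is then at most $(2A)^n\le m$. We fill the remaining places with constants so large that their total weight is below $1/2$. All hypotheses are true. By (ii), $V(t)>W(t)$ whenever $Z\in E$.

If $t=0$, add the statistic $1+\eta Z$, where $\eta>0$. For $-2/\eta<Z<0$ we then have $V\ge1$, and $W<1$ by (i). Letting $\eta\to0$ and using (iii), we obtain $\beta_m\le\frac12e^{-n/(2DK)}$.

If $t>0$, let $r=(2-t)/t$ and $y_k=r^{k-n/2}$. Add $2^k$ copies of $1+tZ/y_k$ for each $0\le k\le n-1$. Suppose that $y_k<-Z<y_{k+1}$ for such a $k$. Then the statistics in group $k$ are rejected. Those in later groups lie in $(1-t,1)$ and do not contribute to $W(t)$. The earlier groups contain $2^k-1$ statistics. By (i), $W(t)<2^k\le V(t)$. The negative values of $Z$ not yet covered have probability
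$$\pr(-y_0<Z<0)+\pr(Z<-y_n)\le0.4\,y_0+0.4/y_n\le r^{-n/2}\le e^{-na}.$$
Here we used Markov's inequality and $\log r=\log\{(1+a)/(1-a)\}\ge2a$. Thus
$$\beta_m\le\tfrac12e^{-na/(2DK)}+e^{-na}.$$
Since $n\ge\log m/\{2\log(2A)\}$, we can take $c=1/\{4D\log(2A)\}$ in both cases.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}
\begin{proof}
Apply Lemma \ref{lem:construct} with the given $\lambda$, and define $a$, $n$, $m_0$ and $c$ as in the previous proof. Take the statistics $\ell_j(Z)$ and $\ell_j(-Z)$, of which there are at most $2A^n\le m$. Fill the remaining places with large constants of total weight below $1/2$. Since $2^n\ge2$, properties (i) and (ii) give \eqref{eq:peak} whenever $|Z|\in E$. By (iii), this has probability at least $1-e^{-na/(2DK)}\ge1-m^{-ca/K}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slow}}
We need one more inequality, which is also used for Theorem \ref{thm:control}.

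\begin{lemma}\label{lem:harmonic}
Let $0<p\le1$ and $K\ge3$. Let $X$ be multivariate normal with mean $\mu$, where $|\mu_j|>(K-1)/2$ for all $j$. Let $X^*$ be either $X$ or $2\mu-X$. Then
$$\pr\Big(|\{j:|X_j|<1\}|>\sum_{j:\,|X_j^*|>2}w(X_j^*)\Big)\le\frac6{K-1}.$$
\end{lemma}

\begin{proof}
Write $X=\mu+Gu$ with $u$ uniform on the sphere, and condition on $G$. Only indices in $J=\{j:\|g_j\|>|\mu_j|-1\}$ can have $|X_j|<1$, so we may assume that $J\ne\emptyset$. For $j\in J$ put $M_j=|\mu_j|+\|g_j\|>K-2$. Since $|X_j^*|\le M_j$,
$$w(X_j^*)\ge c_j:=\min\{1,K/M_j\}\ge\frac{K-1}{M_j+1}.$$
The event in the lemma thus implies
$$\sum_{j\in J}\big(\ind\{|X_j|<1\}+c_j\ind\{|X_j^*|\le2\}\big)>\sum_{j\in J}c_j.$$
By \eqref{eq:arch}, the $j$-th term on the left has conditional expectation at most
$$\frac2{M_j+1}+\frac{4c_j}{M_j+2}\le\frac{6c_j}{K-1}.$$
Markov's inequality completes the proof.
\end{proof}

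\begin{proof}[Proof of Theorem \ref{thm:slow}]
The lower bound follows from \eqref{eq:reduce} and Lemma \ref{lem:harmonic}, applied to the doubled vector with $X^*=X$.

For the converse, fix $\eta\in(0,1/2)$. We first construct, for integers $M\to\infty$, statistics with mean $1$ that have the following property. Given $Z=z$ with $\eta\le|z|\le1/\eta$, their contribution to $\{W(t)-V(t)\}/M$ converges in probability to a limit $h(z)$ satisfying
\begin{equation}\label{eq:sign}
|h(z)-\mathrm{sign}(z)|<1/4.
\end{equation}
If $t=0$, take $M$ copies of $1+\eta Z$.

Let $t>0$. By the Weierstrass approximation theorem, some odd polynomial in $\sinh z$ satisfies \eqref{eq:sign} on this range. It can be written as a finite sum $h(z)=\sum_i2b_i\sinh(k_iz)$, with $b_i>0$ and nonzero integers $k_i$. Let $\bar\Phi$ be the standard normal survival function. Group $i$ consists of $\lceil Mb_i/\bar\Phi(tM)\rceil$ statistics of the form
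$$T=1+k_iZ/(tM^2)+\xi/M,$$
each with its own independent standard normal $\xi$. Given $Z=z$, the probabilities of $T>1+t$ and $T<1-t$ are
$$\bar\Phi\{tM\mp k_iz/(tM)\}=e^{\pm k_iz}\,\bar\Phi(tM)\{1+o(1)\},$$
respectively. The probability of $T\notin[0,2]$ is $o\{\bar\Phi(tM)\}$, because $t<1$. The contributions of the group to $W(t)$ and $V(t)$ are sums of conditionally independent variables in $[0,1]$, so their conditional variances are at most their conditional means. By Chebyshev's inequality, these contributions divided by $M$ converge to $b_ie^{k_iz}$ and $b_ie^{-k_iz}$. Summing over $i$ gives the limit $h(z)$.

Now let $D=4^{1/p}\ge4$ and add $2M$ copies of $DK(1-Z)$. If $-1/\eta\le z\le-\eta$, their total weight is at most $M/2$, so the limit of $(W-V)/M$ is below $-3/4+1/2<0$. If $|z-1|<(1-t)/(DK)$, they are all rejected, so the limit is below $5/4-2<0$. The latter interval is contained in $[11/12,13/12]$, where the normal density exceeds $0.22$. By dominated convergence,
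$$\lim_{m\to\infty}\beta_m\le1-\pr(\eta\le-Z\le1/\eta)-0.44\,(1-t)/(DK).$$
Finally, let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:control}}
\begin{proof}
As in \citet{hemerik2025}, we compare the data with their reflection. By independence, the vector $T'$ from Section \ref{app:prelim} has the same distribution as $T$. Let $F$ be the event that $FDP(t)>\gamma$ for some $t\in[s,1)$, and let $F'$ be the same event for $T'$. Then
\begin{equation}\label{eq:both}
\pr(F)\le\tfrac12+\tfrac12\pr(F\cap F').
\end{equation}
The functions $R$ and $W$ are non-increasing, right-continuous step functions, and $\gamma<1$. Hence $W(t)\le\gamma R(t)$ whenever $t\ge s$ and $R(t)\ge1$. The same holds for the primed quantities.

\medskip\noindent\emph{Step 1: consequences of $F\cap F'$.}
Suppose that both events occur, at thresholds $t_1\ge s$ and $t_2\ge s'$ respectively. Since $R(t_1)\ge1$ and there are no ties, there is a $\tau\in[t_1,1)$ with $R(\tau)=1$. Choose $\tau'\in[t_2,1)$ likewise for $T'$. Then
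\begin{equation}\label{eq:top}
W(\tau)\le\gamma<1,\qquad W'(\tau')\le\gamma<1.
\end{equation}
Put $t=t_1\vee t_2$. The number $A=R(t)-V(t)$ of correct rejections is the same for $T$ and $T'$, and $FDP(t)>\gamma$ is equivalent to $(1-\gamma)V(t)>\gamma A$. This inequality holds for at least one of $V(t)$ and $V'(t)$, hence for the larger one. Say that $V(t)\ge V'(t)$. Then
$$\gamma R'(t)\le\gamma R(t)<V(t).$$
If $R'(t)\ge1$, it follows that $W'(t)\le\gamma R'(t)<V(t)$. If $R'(t)=0$, then $t>\tau'$ and $W'(t)\le W'(\tau')<1\le V(t)$. In both cases \eqref{eq:near} gives $V_{\mathrm f}(t)>W'_{\mathrm f}(t)$. Allowing for the case $V'(t)\ge V(t)$, we conclude that
\begin{equation}\label{eq:either}
V_{\mathrm f}(t)>W'_{\mathrm f}(t)\quad\text{or}\quad V'_{\mathrm f}(t)>W_{\mathrm f}(t)\qquad\text{for some }t\in[0,1).
\end{equation}

\noindent\emph{Step 2: the bounds.}
By \eqref{eq:either}, some coordinate of the doubled vector lies in $[-2,2]$. By \eqref{eq:top}, none has its absolute value in $(2,K]$. Proposition \ref{prop:count}(a) with $L=K-1$ gives $\pr(F\cap F')\le528/(K-1)$.

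If $p\le1$, each alternative in \eqref{eq:either} implies the event in Lemma \ref{lem:harmonic} with $X^*=2\mu-X$, where $X$ consists of the far coordinates of $T$ or of $T'$. This gives $\pr(F\cap F')\le12/(K-1)$. Both bounds of the theorem now follow from \eqref{eq:both}.

\medskip\noindent\emph{Step 3: optimality.}
Let $p=\infty$, $T_1=1+\eta Z$ and $T_2=2K(1-Z)$, with $0<\eta<1/4$. Both hypotheses are true. If $-2/\eta<Z<0$, then $W$ vanishes identically and $H_1$ is rejected. If $|Z-1|<1/(4K)$, then $|T_2|<1/2$ and $W(t)=0$ for $t\ge1/2$, so $H_2$ is rejected. The second event has probability at least $0.11/K$, and the probability of the first tends to $1/2$ as $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adm}}
\begin{proof}
Suppose that $\{\psi>\psi_I\}$ has positive Lebesgue measure. Then there is a point $x$, with $|x_j|\ne\delta_j\pm t$ for all $j\in I$, such that every ball around $x$ meets this set in positive measure. For $j\notin I$ let $y_j=x_j$. For $j\in I$ let $y_j$ have the sign of $x_j$, taken positive if $x_j=0$, and the absolute value $\max\{2\delta_j-|x_j|,0\}$.

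For $j\in I$ we then have $|x_j+y_j|\ge2\delta_j$. Because $t<\delta_j$, we also have $|y_j|\ne\delta_j\pm t$, and
$$R_I(y)=R_I^-(x),\qquad R_I^-(y)=R_I(x).$$
So $\psi_I$ is constant on small balls of equal radius around $x$ and $y$, and the two values sum to one.

The equal mixture of the uniform distributions on these balls is symmetric about $(x+y)/2$ and satisfies $H_I$. Under it, $\E\psi(T)>\E\psi_I(T)=1/2$. Mixing in a normal distribution with mean $(x+y)/2$ and identity covariance, with sufficiently small weight, makes the density positive everywhere and keeps $\E\psi(T)>1/2$. This contradicts the assumption on $\psi$.
\end{proof}

\end{document}
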